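\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\most}{{\bigcirc}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\nx}{\mathsf{nx}}
\newcommand{\dn}{\mathsf{dn}}
\newcommand{\mk}{\mathsf{mk}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Mat}{\mathrm{Match}}
\newcommand{\Sep}{\mathrm{Sep}}
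\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{Bounded semantics for modal mu-calculus\\ and the continuum hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the bounded game-theoretic semantics of Hella, Kuusisto and R\"onnholm, the fixed point operators of the modal mu-calculus are controlled by ordinal clocks below a bound $\Gamma$. An uncountable bound gives the standard semantics on all countable models. We show that validity under such a bound can nevertheless depend on set theory. One sentence is valid under the bound $\omega_3$ if and only if the continuum hypothesis holds. Another is valid under the bound $\omega_1$ if and only if there are only countably many constructible reals. A third is valid under an uncountable regular cardinal bound if and only if that cardinal is weakly inaccessible. More generally, validity under the bound $\omega_n$, with $n\geq1$ part of the input, is many-one equivalent to truth of universal second-order sentences in $(\omega_n,<)$, again with $n$ part of the input.
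\end{abstract}

\section{Introduction}

The modal $\mu$-calculus \cite{Kozen} extends modal logic with least and greatest fixed points. It has the finite model property, and its validity problem is decidable in exponential time (see \cite{BS}). Hella, Kuusisto and R\"onnholm \cite{HKR} gave it a game-theoretic semantics in which all plays are finite. On entering a fixed point formula, a player announces an ordinal below a bound $\Gamma$, and this clock must be lowered at each return to the formula. Every $\Gamma$ gives a logic of its own. For $\Gamma=\omega$, they showed that some standard validities are lost, and they asked for the complexity of satisfiability.

\paragraph{Aims and results of this article.}

We study validity at the other end of the scale, where $\Gamma$ is an uncountable regular cardinal. The bounded semantics then agrees with the standard one on every model of cardinality less than $\Gamma$, so one might expect a well-behaved logic. We show that its validities instead encode basic questions of set theory. Calling a sentence \emph{$\Gamma$-valid} if it is valid under the bound $\Gamma$, we prove the following in ZFC.
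\begin{enumerate}
\item There is a sentence that is $\omega_3$-valid iff the continuum hypothesis (CH) holds (Corollary~\ref{cor:ch}).
\item There is a sentence that is $\omega_1$-valid iff there are only countably many constructible reals (Corollary~\ref{cor:L}).
\item There is a sentence that, for every uncountable regular cardinal $\kappa$, is $\kappa$-valid iff $\kappa$ is weakly inaccessible (Theorem~\ref{thm:inacc}).
\item Uniformly in $n<\omega$, the universal second-order theory of $(\omega_n,<)$ reduces to $\omega_{n+1}$-validity, which in turn reduces to the universal second-order theory of $(\omega_{n+1},<)$. With $n$ part of the input, the two problems are thus many-one equivalent (Theorem~\ref{thm:so}).
\end{enumerate}
The second-order quantifiers in (4) range over relations of any arity. Results (1) and (2), and the lower bound in (4), come from Theorem~\ref{thm:main}. It applies to every uncountable successor cardinal $\kappa$, and it expresses by $\kappa$-satisfiability the existence of certain colourings of the ordinals below $\kappa$ by reals.

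\paragraph{Motivation and method.}

Clocks make the evaluation game finite, but they also bring ordinals into the semantics. Our results measure how much of the structure of the ordinals becomes visible in this way. They go beyond undecidability. For example, whether our first sentence is $\omega_3$-valid can be changed by forcing that preserves all cardinals.

Two features of the logic stand in the way of such results. It is invariant under bisimulation, so a play that has entered one branch of a model cannot return to compare it with another. Moreover, a larger clock value is always at least as good for its owner, so a player cannot be made to name a particular ordinal. A clock only provides the quantifier ``for all sufficiently large $\alpha$''. Yet to express the failure of CH, we must say that $\aleph_2$ reals are pairwise distinct.

We therefore name objects by \emph{ladders}, which are sets of ordinals, and select a ladder by three intervals that it meets. Below a successor cardinal there are systems of short ladders in which this selection is unambiguous. A sentence can also ensure that many ladders are selected, however sparse the sufficiently large clock values are. The clocks then carry the names of several ladders through a play, and tables stored elsewhere in the model can be consulted by name.

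\paragraph{Earlier and related work.}

The closest work is the countdown $\mu$-calculus of Ko{\l}odziejski and Klin \cite{KK}. Their fixed point operators carry arbitrary ordinal indices, and the $\Gamma$-bounded semantics is the scalar fragment in which all indices are $\Gamma$. They conjecture that satisfiability is decidable. For uncountable regular indices this fails already in that fragment (see the end of Section~\ref{sec:grid}). We do not address the complexity question for countable bounds.

Number quantifiers restricted to monotone use are the basis of the asymptotic logics of Blumensath, Carton and Colcombet \cite{BCC}. Obtaining exact information from asymptotic comparisons is the idea behind the undecidability of MSO+U \cite{BPT}. Section~\ref{sec:grid} follows this general idea with a different construction.

Dependence on set theory is known for logics that are interpreted directly on ordinals. The monadic theory of $(\omega_1,<)$ is decidable \cite{Buchi}, whereas that of $(\omega_2,<)$ varies between models of set theory, assuming the consistency of a weakly compact cardinal \cite{GMS}. Blass \cite{Blass} found a similar dependence for modal logic interpreted by closed unbounded filters. In our setting the models are arbitrary Kripke models, and ordinals enter only through the clocks.

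Several of our tools are classical. Splitting an ordinal repeatedly along cofinal sequences is familiar from \cite{MR} and \cite{Tod}. Describing arithmetic and first-order quantification on grids is standard, see \cite{Harel} and \cite{MV}. We also use Kuratowski's characterization of the cardinals $\aleph_n$ \cite{Kur}. Our colouring problems resemble those studied in \cite{Shelah}.

\section{Preliminaries}

\subsection{Syntax}

It is convenient to use several modalities. Formulae are given by
\[
\varphi::=p\mid\neg p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid
\dia{a}\varphi\mid[a]\varphi\mid\mu X\varphi\mid\nu X\varphi,
\]
where $p$ is a proposition symbol, $X$ a label symbol and $a$ an \emph{action}. A model has a set $W$ of states, a valuation, and a binary relation $R_a$ for each action. A \emph{sentence} is a formula without free labels.

\subsection{Bounded semantics}

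For a monotone operator $F$ on $\mathcal P(W)$, let $F_\mu^\gamma$ be its $\gamma$-th iterate from $\emptyset$, with unions at limit stages. Let $F_\nu^\gamma$ be its $\gamma$-th iterate from $W$, with intersections at limit stages. In the \emph{$\Gamma$-bounded semantics}, $\mu X\psi$ and $\nu X\psi$ denote $F_\mu^\Gamma$ and $F_\nu^\Gamma$, where $F$ is the operator defined by $\psi$ in the same semantics. By \cite{HKR}, a sentence is true in this sense iff Eloise wins the $\Gamma$-bounded evaluation game, all of whose plays are finite. A sentence is \emph{$\Gamma$-satisfiable} if it is true at some state of some model, and \emph{$\Gamma$-valid} if it is true at all states of all models.

The De Morgan dual of a sentence defines its complement, so we use negation and implication as abbreviations. We write $[a]^*\psi$ for $\nu X(\psi\wedge[a]X)$ and $\dia{a}^*\psi$ for $\mu X(\psi\vee\dia{a}X)$. These iterations converge in $\omega$ steps. For infinite $\Gamma$, they therefore quantify over the states reachable in zero or more $a$-steps.

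All our results hold also for the single modality of \cite{HKR}. Replace $\dia{a}\psi$ by $\Diamond(p_a\wedge\psi)$ and $[a]\psi$ by $\Box(\neg p_a\vee\psi)$, with fresh symbols $p_a$. A model of the new sentence gives a model of the old one if $R_a$ consists of the edges that end in $p_a$. Conversely, take the pairs $(w,a)$ as states, label $(w,a)$ like $w$ and by $p_a$, and put an edge from $(w,b)$ to $(v,a)$ when $wR_av$. Both constructions preserve all approximants.

\subsection{Set theory}

We work in ZFC and refer to \cite{Jech} for background. \emph{Reals} are elements of $2^\omega$, and $\Sigma^1_2$ and $\Pi^1_1$ sets are defined without real parameters. By $[A]^n$ and $[A]^{\leq n}$ we denote the sets of subsets of $A$ with exactly and at most $n$ elements. An uncountable regular cardinal is \emph{weakly inaccessible} if it is not a successor cardinal.

\begin{theorem}[Kuratowski \cite{Kur}, see also \cite{EHMR}]\label{thm:kur}
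Let $n<\omega$. A set $A$ has cardinality at most $\aleph_n$ iff there is a map $F$ from $[A]^n$ to the countable subsets of $A$ such that every $u\in[A]^{n+1}$ has an element $\xi$ with $\xi\in F(u\setminus\{\xi\})$.
\end{theorem}

\section{Clocks as quantifiers}\label{sec:quant}

In Sections~\ref{sec:quant}--\ref{sec:col}, $\kappa$ is an uncountable regular cardinal, and truth refers to the $\kappa$-bounded semantics. The sentences that we construct do not depend on $\kappa$.

\subsection{Ranks and ordinal variables}

Reserve a proposition symbol $o$ and an action $\rr$. Let $O_\alpha$ be the $\alpha$-th approximant of $\mu X(o\wedge[\rr]X)$. The \emph{rank} of a state $w$ is the least $\alpha<\kappa$ with $w\in O_{\alpha+1}$. If there is none, the rank is $\infty$, which is above all ordinals. Thus $O_\alpha$ is the set of states of rank less than $\alpha$, and ordinal ranks decrease along $\rr$-edges.

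\begin{definition}
\emph{Extended formulae} may contain variables $\alpha$ that range over the ordinals below $\kappa$. The atom $({<}\alpha)$ denotes $O_\alpha$, and the atom $({\geq}\alpha)$ denotes its complement. If $\alpha$ occurs free in $\psi$ in at most one of these two kinds of atom, then $\Q\alpha\,\psi$ is an extended formula. It is true at $w$ iff $o$ is false at $w$ and $\psi$ is true at $w$ for all sufficiently large $\alpha<\kappa$.
\end{definition}

Occurrences are always counted in negation normal form. We never negate a formula that contains $\Q$.

\begin{lemma}\label{lem:Q}
Every extended formula without free labels and free ordinal variables can be effectively translated into an equivalent ordinary sentence.
\end{lemma}

\begin{proof}
We remove the quantifiers one at a time, using a fresh label $X$. If $\alpha$ occurs in $\psi$ only as $({<}\alpha)$, let $\psi'$ result from replacing this atom by $o\wedge X$. Replace $\Q\alpha\,\psi$ by
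\[
\neg o\wedge\mu X\bigl((o\wedge[\rr](o\wedge X))\vee(\neg o\wedge\psi')\bigr).
\]
By induction, $o\wedge X$ denotes $O_\alpha$ at stage $\alpha$ of this iteration. So a state outside $o$ is in stage $\kappa$ iff it satisfies $\psi$ for some $\alpha<\kappa$. By monotonicity, this holds iff it satisfies $\psi$ for all large $\alpha$.

If $\alpha$ occurs only as $({\geq}\alpha)$, let $\psi'$ result from replacing this atom by $\neg o\vee X$, and use
\[
\neg o\wedge\nu X\bigl((o\wedge\dia{\rr}(\neg o\vee X))\vee(\neg o\wedge\psi')\bigr).
\]
Now $\neg o\vee X$ denotes the complement of $O_\alpha$ at stage $\alpha$. A state outside $o$ is in stage $\kappa$ iff it satisfies $\psi$ for all $\alpha<\kappa$, which again is the same as for all large $\alpha$.
\end{proof}

For an action $\sS$, let $\sS(w)$ be the set of ranks of the $\sS$-successors of $w$. The formulae
\[
\sS[\alpha,\beta):=\dia{\sS}(({\geq}\alpha)\wedge({<}\beta)),\quad
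\sS[0,\beta):=\dia{\sS}({<}\beta),\quad
\sS[\alpha,\infty]:=\dia{\sS}({\geq}\alpha)
\]
say that $\sS(w)$ meets the interval in question. When building a model, we may prescribe any subset of $\kappa$ as $\sS(w)$. For this purpose we add a copy of $\kappa$ in which $o$ is true and $\rr$ is the relation $>$. At all other states $o$ is false unless we say otherwise.

\begin{example}\label{ex:asym}
The formula $\Q\alpha\,\Q\beta\,[a](\sS[0,\alpha)\to\sS'[0,\beta))$ says that $\min\sS'$ is bounded below $\kappa$ on every set of $a$-successors on which $\min\sS$ is. An exact comparison would use $\sS[0,\alpha)\to\sS'[0,\alpha)$. There $\alpha$ occurs in both kinds of atom, so it cannot be quantified.
\end{example}

Using two actions $\nx$ and $\sH$, we define a modality ``for almost all successors'':
\[
\most\psi:=\Q\gamma\,\dia{\nx}\sH[\gamma,\infty]\ \wedge\ \Q\gamma\,[\nx](\sH[\gamma,\infty]\to\psi).
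\]
In the models that we build, the $\nx$-successors $v$ of the relevant states have singleton sets $\sH(v)=\{\eta\}$, and these $\eta$ are unbounded in $\kappa$. Then $\most\psi$ says that $\psi$ holds at all successors with sufficiently large $\eta$. In arbitrary models we have the following.

\begin{lemma}\label{lem:most}
If $w$ satisfies $\most\psi_i$ for a nonempty family of fewer than $\kappa$ formulae $\psi_i$, possibly with parameters, then some $\nx$-successor of $w$ satisfies all the $\psi_i$.
\end{lemma}

\begin{proof}
By regularity, a single $\gamma<\kappa$ is large enough for all the quantifiers. Take a successor that satisfies $\sH[\gamma,\infty]$.
\end{proof}

\subsection{Cuts and scales}

To use a variable in both kinds of atom, we split it in two. This weakens the formula, and we need to keep track of the loss.

\begin{definition}
A \emph{cut} is a pair $g=(g^-,g^+)$ with $g^-<g^+<\kappa$. We write $g<h$ if $g^+<h^-$. A \emph{scale} is an increasing transfinite sequence of cuts.

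Suppose that cuts are assigned to some free variables of $\psi$, and ordinals to the others. We say that $\psi$ holds \emph{loosely} if it holds when $({<}g)$ is read as $({<}g^+)$ and $({\geq}g)$ as $({\geq}g^-)$. If $\psi$ has no $\Q$ and no free labels, it holds \emph{strictly} if $\neg\psi$ does not hold loosely.
\end{definition}

Thus $\sS[g,h)$ holds loosely at $w$ iff $\sS(w)$ meets $[g^-,h^+)$, and strictly iff $\sS(w)$ meets $[g^+,h^-)$. An implication holds loosely iff the strict truth of its premise implies the loose truth of its conclusion.

A \emph{condition} is an extended formula $\vartheta(\rho,\alpha_1,\dots,\alpha_k)$ without free labels in which $\rho$ occurs only as $({<}\rho)$. Given a value of $\rho$, a state satisfies the condition \emph{exactly below $\lambda$} if $\vartheta$ holds there for all ordinals $0<\alpha_1<\dots<\alpha_k<\lambda$. It satisfies the condition \emph{loosely on a scale $G$} if $\vartheta$ holds there loosely for all cuts $g_1<\dots<g_k$ of $G$.

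\begin{lemma}\label{lem:scale}
From a finite nonempty set $\mathcal C$ of conditions one can compute a sentence $\varphi_{\mathcal C}$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that for some $\rho<\kappa$ and every infinite $\lambda<\kappa$, some state of some model satisfies $\mathcal C$ exactly below $\lambda$. Then $\varphi_{\mathcal C}$ is $\kappa$-satisfiable.
\item[(b)] Suppose that $\varphi_{\mathcal C}$ is $\kappa$-satisfiable. Then for some $\rho<\kappa$ and every infinite $\lambda<\kappa$, some state satisfies $\mathcal C$ loosely on a scale of length $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\vartheta\in\mathcal C$, let $\vartheta'$ result from replacing $({<}\alpha_i)$ by $({<}\alpha_i^+)$ and $({\geq}\alpha_i)$ by $({\geq}\alpha_i^-)$, where $\alpha_i^-$ and $\alpha_i^+$ are new variables. Let $\most'$ be the modality $\most$ formed with fresh actions $\nx'$ and $\sH'$. We take for $\varphi_{\mathcal C}$ the translation of
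\[
\Q\rho\bigwedge_{\vartheta\in\mathcal C}\Q\alpha_1^-\,\Q\alpha_1^+\cdots\Q\alpha_k^-\,\Q\alpha_k^+\ \most'\vartheta'.
\]

For (a), let $t_\lambda$ be the given states. Take the disjoint union of their models, put $\sH'(t_\lambda)=\{\lambda\}$, and add a root with an $\nx'$-edge to each $t_\lambda$. Let $0<\alpha_1^-<\alpha_1^+<\dots<\alpha_k^+<\lambda$. Then $t_\lambda$ satisfies $\vartheta(\rho,\alpha_1^-,\dots,\alpha_k^-)$. By monotonicity it satisfies $\vartheta'$, also for all larger values of $\rho$. So the root satisfies $\varphi_{\mathcal C}$.

For (b), fix a state and a value of $\rho$ for which the conjunction is true. Choose $g_\xi^-$ and $g_\xi^+$ by recursion on $\xi<\lambda$. Take each of these ordinals above all earlier ones, and large enough for the next quantifier in every conjunct after every increasing tuple of earlier choices. There are fewer than $\kappa$ such demands at each step. Then $\most'\vartheta'$ holds for every $\vartheta\in\mathcal C$ and every increasing tuple of the cuts $g_\xi$. Lemma~\ref{lem:most} gives the required state.
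\end{proof}

\section{Ladders and inaccessible cardinals}\label{sec:lad}

We use four further actions $\dn$, $\mk$, $\sE$ and $\sU$. Given a state $t$, the states reachable from $t$ in zero or more $\dn$-steps are called \emph{nodes}. A node $u$ should be thought of as an interval with endpoints $\sE(u)$, which is divided into its $\dn$-successors. The \emph{ladder} $\sL(u)$ is the union of the sets $\sE(u')$ over the $\dn$-successors $u'$ of $u$. We write $\sL[\alpha,\beta)$ for $\dia{\dn}\sE[\alpha,\beta)$, and similarly for other intervals.

Let $\mathcal L$ consist of the following conditions, in which $\alpha<\beta$:
\begin{align}
&\mu X[\dn]X\ \wedge\ \sE[0,\alpha)\ \wedge\ \sE[\alpha,\infty],\tag{L1}\\
&[\dn]^*\bigl(\sE[0,\alpha)\wedge\sE[\beta,\infty]\to\dia{\dn}(\sE[0,\beta)\wedge\sE[\alpha,\infty])\bigr),\tag{L2}\\
&[\dn]^*\bigl([\mk]({<}\rho)\wedge(\sL[\alpha,\beta)\to\dia{\mk}\sU[\alpha,\beta))\bigr),\tag{L3}\\
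&[\dn]^*\bigl(\sL[\alpha,\beta)\to[\mk][\rr]^*(\sU[\beta,\infty]\to\dia{\rr}\sU[\alpha,\beta))\bigr).\tag{L4}
\end{align}
The first two describe a well-founded subdivision. The last two bound the order types of the ladders in terms of $\rho$.

An \emph{address} is a tuple $x=(\alpha_1<\beta_1<\alpha_2<\beta_2<\alpha_3<\beta_3)$ of ordinals or of cuts. We write $x<x'$ if $\beta_3<\alpha_1'$, where $\alpha_1'$ is the first entry of $x'$. Define
\begin{align*}
\Mat(x)&:=\sL[\alpha_1,\beta_1)\wedge\sL[\alpha_2,\beta_2)\wedge\sL[\alpha_3,\beta_3),\\
\Sep(x,x')&:=\dia{\dn}^*\bigl(\sL[0,\alpha_1)\wedge\neg\sL[\alpha_1,\beta_3)\wedge\sL[\beta_3,\alpha_1')\bigr).
\end{align*}
A node \emph{matches} $x$ if it satisfies $\Mat(x)$. The formula $\Sep(x,x')$ says that $x$ lies in a gap of some ladder, and that this gap ends before $x'$.

\subsection{The intended models}

Let $\kappa=\tau^+$ and $\omega\leq\lambda<\kappa$. The nodes of the model $\mathcal T_\lambda$ are intervals $[a,b]$ of ordinals with $a<b$, and $\sE([a,b])=\{a,b\}$. The root is $t=[0,\lambda]$. The $\dn$-successors, or children, of $[a,b]$ are as follows.
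\begin{itemize}
\item If $b=a+1$, there are none.
\item If $b=b'+1$ and $a<b'$, they are $[a,b']$ and $[b',b]$.
\item If $b$ is a limit, choose a continuous increasing sequence $(\ell_i)_{i<\mathrm{cf}(b)}$ that is cofinal in $b$ and has $\ell_0=a$. The children are the intervals $[\ell_i,\ell_{i+1}]$.
\end{itemize}
For each node $u$ and each $\ell\in\sL(u)$, we add an $\mk$-successor $(u,\ell)$ of $u$. It satisfies $o$, its set $\sU$ is $\{\ell\}$, and it has $\rr$-edges to all states $(u,\ell')$ with $\ell'<\ell$.

\begin{lemma}\label{lem:intended}
The root of $\mathcal T_\lambda$ satisfies $\mathcal L$ exactly below $\lambda$, with $\rho=\tau$. Moreover, the following hold for addresses of ordinals.
\begin{enumerate}
\item[(a)] At most one node matches a given address.
\item[(b)] Let $[a,b]$ match $x$ and $[a',b']$ match $x'$, where $x<x'$. If the root satisfies $\Sep(x,x')$, then $b<b'$.
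\end{enumerate}
\end{lemma}

\begin{proof}
A child is either a leaf or has a smaller right endpoint than its parent. The tree is therefore well-founded, of height less than $\kappa$, and (L1) holds. If $[a,b]$ is not a leaf and $a\leq\alpha<b$, then by continuity it has a child $[c,d]$ with $c\leq\alpha<d$. This gives (L2), whose premise excludes leaves. Every ladder has order type at most $\tau$, and the rank of $(u,\ell)$ is the position of $\ell$ in $\sL(u)$. Conditions (L3) and (L4) follow.

For the other claims we use the following observation: if a point of $\sL(u)$ lies strictly between the endpoints of a node $v$, then $u$ is $v$ or a descendant of $v$. Indeed, if $u$ is a proper ancestor of $v$, then $v$ lies inside a child of $u$, and no point of $\sL(u)$ is interior to that child. If $u$ and $v$ are incomparable, they share at most an endpoint.

(a) Let $u$ and $v$ match $x$. A point of $\sL(u)$ in the middle interval of $x$ lies strictly between two points of $\sL(v)\subseteq v$. So $u$ is $v$ or a descendant of $v$, and by symmetry $u=v$.

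(b) Let $u$ witness $\Sep(x,x')$, and let $[c,d]$ be its child with $c\leq\alpha_1<d$. The ordinals $c$ and $d$ are consecutive points of $\sL(u)$, so $c<\alpha_1$ and $\beta_3\leq d<\alpha_1'$. By the observation, $[a,b]\subseteq[c,d]$. Hence $b\leq d<\alpha_1'\leq b'$.
\end{proof}

\subsection{Arbitrary models}

For a set $K$ of cuts, put $\sup K=\sup\{g^+\mid g\in K\}$.

\begin{lemma}\label{lem:ladder}
Let $t$ satisfy $\mathcal L$ loosely on a scale $G$, with parameter $\rho$.
\begin{enumerate}
\item[(a)] Let $K\subseteq G$ be nonempty, have no greatest element, and lie below some cut of $G$. Put $\delta=\sup K$. Then $\sL(u)\cap\delta$ is cofinal in $\delta$ for some node $u$.
\item[(b)] Let $g_i<h_i$, for $i\leq\rho$, be cuts of $G$ with $h_i<g_j$ whenever $i<j$. Then no ladder meets all the intervals $[g_i^+,h_i^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call a node $u$ \emph{good} if $\sE(u)$ meets both $[0,\delta)$ and $[\delta,\infty]$. Applying (L1) to a cut in $K$ and to a cut above $K$, we see that $t$ is good. By (L1) there is no infinite $\dn$-path from $t$, so some good node $u$ has no good $\dn$-successor.

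Suppose that $\sL(u)\cap\delta$ is bounded in $\delta$. Choose $g<h$ in $K$ with $g^-$ above all of $\sL(u)\cap\delta$ and above some point of $\sE(u)$. The premise of (L2) holds strictly at $u$ for $g,h$. So $u$ has a $\dn$-successor $u'$ such that $\sE(u')$ meets both $[0,h^+)$ and $[g^-,\infty]$. A point of the first kind is below $\delta$. A point of the second kind belongs to $\sL(u)$, so it is at least $\delta$. Thus $u'$ is good, a contradiction.

(b) Suppose that $\sL(u)$ meets all these intervals. Call a state a \emph{marker} if it is reachable from $u$ by one $\mk$-step followed by zero or more $\rr$-steps. By (L3), all markers have rank less than $\rho$. We show by induction on $j\leq\rho$ that a marker $v$ has rank at least $j$ if $\sU(v)$ meets $[g_j^-,\infty]$. For $i<j$, the set $\sU(v)$ meets $[h_i^+,\infty]$. By (L4), $v$ has an $\rr$-successor $v'$ such that $\sU(v')$ meets $[g_i^-,h_i^+)$. The marker $v'$ has rank at least $i$, so $v$ has rank greater than $i$. This completes the induction. Now (L3), applied to $g_\rho,h_\rho$, gives a marker of rank at least $\rho$, a contradiction.
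\end{proof}

\begin{theorem}\label{thm:inacc}
For every uncountable regular cardinal $\kappa$, the sentence $\neg\varphi_{\mathcal L}$ is $\kappa$-valid iff $\kappa$ is weakly inaccessible.
\end{theorem}

\begin{proof}
If $\kappa$ is a successor cardinal, then $\varphi_{\mathcal L}$ is $\kappa$-satisfiable by Lemmas~\ref{lem:intended} and~\ref{lem:scale}(a). Suppose that $\kappa$ is a limit cardinal and $\varphi_{\mathcal L}$ is $\kappa$-satisfiable. Take $\rho$ from Lemma~\ref{lem:scale}(b) and an infinite regular cardinal $\tau$ with $\rho<\tau<\kappa$. Some state satisfies $\mathcal L$ loosely on a scale of length $\tau+1$. Let $K$ consist of its first $\tau$ cuts. By Lemma~\ref{lem:ladder}(a), some ladder is cofinal in $\sup K$. Since $\tau$ is regular and $\rho<\tau$, we can recursively choose cuts $g_i<h_i$ in $K$, for $i\leq\rho$, that lie above all earlier choices and such that this ladder meets $[g_i^+,h_i^-)$. This contradicts Lemma~\ref{lem:ladder}(b).
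\end{proof}

We next show that every long scale contains many separated addresses that are matched by nodes. For addresses $x=(g_i,h_i)_{i\leq3}$ and $y=(g_i',h_i')_{i\leq3}$ of cuts, say that $y$ is \emph{inside} $x$ if $g_i<g_i'<h_i'<h_i$ for each $i$. In that case, a node that matches $y$ loosely matches $x$ strictly.

\begin{lemma}\label{lem:addr}
For all $\rho,\lambda<\kappa$ there is $\lambda'<\kappa$ with the following property. If $t$ satisfies $\mathcal L$ loosely, with parameter $\rho$, on a scale of length $\lambda'$, then the scale contains addresses $x_\xi,y_\xi$ for $\xi<\lambda$ such that
\begin{enumerate}
\item[(a)] $y_\xi$ is inside $x_\xi$, and some node matches $y_\xi$ strictly;
\item[(b)] if $\xi<\eta$, then $x_\xi<x_\eta$, and $t$ satisfies $\Sep(x_\xi,x_\eta)$ strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an ordinal power $\theta<\kappa$ of $\omega$ with $\theta\geq\omega\cdot(\rho+1)$. Every nonempty final segment of $\theta$ has order type $\theta$. Let $\lambda'=\theta\cdot\lambda+1$, and divide the scale, except for its last cut, into consecutive segments $K_\xi$ of order type $\theta$.

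Fix $\xi$. By Lemma~\ref{lem:ladder}(a), some ladder $\sL(u)$ is cofinal in $\sup K_\xi$. Take a final segment of $K_\xi$ that lies above some point of $\sL(u)$, and consider its first $\rho+1$ blocks of order type $\omega$. By Lemma~\ref{lem:ladder}(b), one of these blocks $B$, with first cut $g$, satisfies
\[
\sL(u)\cap[g^+,\sup B)=\emptyset.
\]
By Lemma~\ref{lem:ladder}(a) again, some ladder $\sL(u')$ is cofinal in $\sup B$. We can therefore choose twelve cuts in $B\setminus\{g\}$ that form addresses $x_\xi$ and $y_\xi$ as in (a), with $u'$ as the matching node.

Let $g_1$ and $h_3$ be the first and last cuts of $x_\xi$. The ladder $\sL(u)$ meets $[0,g_1^-)$, avoids $[g_1^-,h_3^+)$, and meets $[h_3^+,\sup K_\xi)$. Every cut $h$ of a later segment has $h^-\geq\sup K_\xi$. So $u$ witnesses (b).
\end{proof}

\section{Grids along a path}\label{sec:grid}

We now show how a formula can check a $\Sigma^1_2$ property of reals that are written along a path. We need a single path on which many such checks succeed at once.

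\emph{Grid formulae} are built from literals and labels by $\wedge$, $\vee$, $\mu$ and operators $\dia{i}$ and $[i]^*$, where $1\leq i\leq e$. They are interpreted in $\omega^e$ under a valuation. The operator $\dia{i}$ adds one to the $i$-th coordinate, and $[i]^*\psi$ means that $\dia{i}^l\psi$ holds for all $l<\omega$. The grid is countable, so least fixed points are reached before stage $\kappa$. The following lemma is a routine encoding, and we prove it in the appendix.

\begin{lemma}\label{lem:normal}
From a $\Sigma^1_2$ definition of a set $P$ of tuples $(z_j)_{j\in J}$ of reals, with $J$ finite, one can compute a dimension $e$ and a grid sentence $\chi$, with distinguished proposition symbols $p_j$ for $j\in J$, such that the following hold.
\begin{enumerate}
\item[(a)] If $(z_j)_j\in P$, then $\chi$ is true at the origin under some valuation in which $p_j$ holds at $(l_1,\dots,l_e)$ iff $z_j(l_1)=1$.
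\item[(b)] If $\chi$ is true at the origin, and $z_j(l)$ is the truth value of $p_j$ at $(l,0,\dots,0)$, then $(z_j)_j\in P$.
\end{enumerate}
\end{lemma}

Fix distinct odd primes $c_1,\dots,c_e$, and identify the grid point $(l_1,\dots,l_e)$ with the number $c_1^{l_1}\cdots c_e^{l_e}$. The origin is $1$, and a step in direction $i$ takes $k$ to $c_ik\geq k+2$. To make this step along a path, we let the model choose a large ordinal at position $k$ and display it at position $c_ik$. With new actions $\sD_i$ and fresh variables $\alpha,\beta$, put
\[
J_i\psi:=\Q\alpha\,\most\,\Q\beta\,\most\,[\nx]^*(\sD_i[\alpha,\beta)\to\psi).
\]
Let $\Pi$ be the conjunction, over all $i$, of $B_i\wedge[\nx]^*S_i$, where
\begin{align*}
B_i&:=\Q\alpha\,\most\,\Q\beta\,[\nx]^{c_i-2}\,\sD_i[\alpha,\beta),\\
S_i&:=\Q\alpha\,\most\,\Q\beta\,\most\,\Q\gamma\,[\nx]^*\bigl(\sD_i[\alpha,\beta)\to[\nx]^{c_i}\,\sD_i[\beta,\gamma)\bigr).
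\end{align*}
Each variable occurs in only one kind of atom. In particular, both occurrences of $\beta$ in $S_i$ are $({\geq}\beta)$ in negation normal form.

For a grid sentence $\chi$, let $\chi^\#$ result from replacing $\dia{i}$ by $J_i$ and $[i]^*\psi$ by $\nu X(\psi\wedge J_iX)$ throughout. We evaluate $\chi^\#$ under an \emph{interpretation}, which assigns a set of states to each literal of $\chi$. The literals $p$ and $\neg p$ are interpreted independently.

The intended model $\mathcal N$ has as states the finite increasing sequences $(\eta_1,\dots,\eta_{k-1})$ of ordinals below $\kappa$. Such a state has \emph{level} $k$, so the empty sequence, which is the root, has level $1$. The $\nx$-successors of a state are its extensions by one entry. Its set $\sH$ consists of its last entry, if any. Its set $\sD_i$ is $\{\eta_j\}$ if $k=c_ij$, and is empty if $c_i$ does not divide $k$.

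\begin{lemma}\label{lem:path}
Let $\chi$ be a grid sentence.
\begin{enumerate}
\item[(a)] The root of $\mathcal N$ satisfies $\Pi$. Let $V$ be a valuation on the grid. Suppose that, for every grid point $k$, the interpretation of each literal contains a state of level $k$ exactly when the literal holds at $k$ under $V$. Then the root satisfies $\chi^\#$ iff $\chi$ is true at the origin under $V$.
\item[(b)] Let a state $w_1$ of any model satisfy $\Pi$, and let it satisfy $\chi^\#$ under each of fewer than $\kappa$ interpretations. Then there is an $\nx$-path $w_1,w_2,\dots$ such that, for each of these interpretations, $\chi$ is true at the origin when a literal is taken to hold at $k$ iff its interpretation contains $w_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Evaluate the prefix $\Q\alpha\,\most\,\Q\beta\,\most\,\Q\gamma$ at a state of level $k$. Since every choice is taken sufficiently large, we may assume that $\alpha$ is above the entries of the state and that
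\[
\alpha\leq\eta_k<\beta\leq\eta_{k+1}<\gamma.
\]
From the resulting state of level $k+2$ onwards, $\sD_i[\alpha,\beta)$ holds exactly at level $c_ik$, and $\sD_i[\beta,\gamma)$ holds at level $c_i(k+1)$. This gives $S_i$ at every state. At the root, $\alpha\leq\eta_1<\beta$ gives $B_i$ in the same way.

It also follows that if $\psi$ has the same truth value at all states of level $c_ik$, then $J_i\psi$ has that value at all states of level $k$. By induction on formulae and on approximants, the translation of a grid formula is thus true at level $k$ iff the formula is true at the grid point $k$.

(b) Unfold $\chi$ into a well-founded infinitary formula $\chi_\infty$. Each least fixed point is replaced by the disjunction of its approximants below $\kappa$, and each $[i]^*\psi$ by the countable conjunction of the formulae $\dia{i}^l\psi$. On the grid, $\chi_\infty$ is equivalent to $\chi$. In the given model, read $\dia{i}$ as $J_i$. Since $\nu X(\psi\wedge J_iX)$ implies $J_i^l\psi$ for every finite $l$, monotonicity shows that $\chi^\#$ implies $\chi_\infty$. We use one copy of $\chi_\infty$ for each interpretation.

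We choose $w_1,\alpha_1,w_2,\alpha_2,\dots$ in this order, together with sets $\Delta_k$ of fewer than $\kappa$ infinitary formulae that are true at $w_k$. The set $\Delta_1$ initially contains the copies of $\chi_\infty$. For $k>1$, the set $\Delta_k$ initially contains every $\psi$ such that $k=c_ij$ and $J_i\psi\in\Delta_j$ for some $i,j$. We check below that these formulae are true at $w_k$. Then we close $\Delta_k$ by adding all conjuncts of each conjunction and one true disjunct of each disjunction. Each formula generates only countably many others, so $|\Delta_k|<\kappa$.

At stage $k$ we open an \emph{obligation} for each $S_i$ and each $J_i\psi\in\Delta_k$, and at stage $1$ also for each $B_i$. These formulae are true at $w_k$, and they begin with an alternating sequence of operators $\Q$ and $\most$. Choose $\alpha_k$ large enough for the leading $\Q$ of every open obligation, and remove that quantifier, substituting $\alpha_k$ for its variable. Then use Lemma~\ref{lem:most} to choose $w_{k+1}$ so that all leading operators $\most$ can be removed. An obligation stays open until its initial sequence is used up.

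We claim that $\sD_i(w_{c_ik})$ meets $[\alpha_k,\alpha_{k+1})$ for all $k$. For $k=1$, this is given by $B_i$. The obligation $S_i$ opened at stage $k$ shows that $w_{k+2}$ satisfies
\[
[\nx]^*\bigl(\sD_i[\alpha_k,\alpha_{k+1})\to[\nx]^{c_i}\,\sD_i[\alpha_{k+1},\alpha_{k+2})\bigr).
\]
Since $c_ik\geq k+2$, the claim passes from $k$ to $k+1$. If $J_i\psi\in\Delta_k$, then $w_{k+2}$ satisfies $[\nx]^*(\sD_i[\alpha_k,\alpha_{k+1})\to\psi)$, so $\psi$ is true at $w_{c_ik}$. This argument uses only the choices made up to $w_{c_ik}$, so it justifies the definition of $\Delta_{c_ik}$.

Finally, induction on infinitary formulae shows that every member of $\Delta_k$ is true at the grid point $k$ under the stated reading of the literals. In particular, the copies of $\chi_\infty$ are true at the origin.
\end{proof}

If each literal is interpreted as itself, the two lemmas show that $\Pi\wedge\chi^\#$ is $\kappa$-satisfiable iff $P\neq\emptyset$. Hence $\kappa$-satisfiability is $\Sigma^1_2$-hard for every uncountable regular $\kappa$.

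\section{Colourings and the continuum hypothesis}\label{sec:col}

We now combine ladders and grids. For a set $s=\{\xi_1<\dots<\xi_m\}$ of ordinals and $I\subseteq\{1,\dots,m\}$, write $s_I=\{\xi_i\mid i\in I\}$.

\begin{definition}
A \emph{pattern} of arity $m\geq1$ is a set $P$ of tuples $(z_I)_{I\subseteq\{1,\dots,m\}}$ of reals. A \emph{$P$-colouring} of an ordinal $\lambda$ is a map $f:[\lambda]^{\leq m}\to2^\omega$ such that $(f(s_I))_I\in P$ for every $s\in[\lambda]^m$.
\end{definition}

\begin{theorem}\label{thm:main}
From a $\Sigma^1_2$ definition of a pattern $P$ one can compute a sentence $\varphi_P$ of the $\mu$-calculus such that, for every uncountable successor cardinal $\kappa$,
\[
\varphi_P\text{ is $\kappa$-satisfiable}\quad\text{iff}\quad\text{every }\lambda<\kappa\text{ has a $P$-colouring}.
\]
\end{theorem}

\begin{proof}
Let $m$ be the arity of $P$, and let $\chi$ be the grid sentence from Lemma~\ref{lem:normal}. It has distinguished symbols $p_I$, and we call its other proposition symbols \emph{auxiliary}. Each state on the path will carry tables whose entries are indexed by tuples of nodes.

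Take new actions $\sT_0,\dots,\sT_m$ and $\sA_1,\dots,\sA_m$, and a new proposition symbol $p$. The $\sT_j$-successors of a state are the entries of its $j$-ary table, and $\sA_i$ leads from an entry to its $i$-th index. For addresses $x_1,\dots,x_j$, put
\[
\Ent(x_1,\dots,x_j):=\bigwedge_{1\leq i\leq j}\dia{\sA_i}\Mat(x_i).
\]
For $\bar x=(x_1,\dots,x_m)$, let $\bar x_I$ be the subtuple with indices in $I$. Let $\chi^\#(\bar x)$ result from $\chi^\#$ by replacing the literals $\pm p_I$ and the auxiliary literals $\pm q$ as follows:
\[
\pm p_I\ \mapsto\ [\sT_{|I|}](\Ent(\bar x_I)\to\pm p),\qquad
\pm q\ \mapsto\ [\sT_m](\Ent(\bar x)\to\pm q).
\]
Let $\mathcal C$ consist of $\mathcal L$, the condition $\Pi$, and the following conditions on addresses $x_1<x_2<\cdots$. The first is included for each $j$ with $0\leq j\leq m$.
\begin{align}
&\bigwedge_{1\leq i\leq j}\dia{\dn}^*\Mat(x_i)\ \to\ [\nx]^*\dia{\sT_j}\Ent(x_1,\dots,x_j),\tag{C1}\\
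&\bigwedge_{1\leq i\leq m}\dia{\dn}^*\Mat(x_i)\wedge\bigwedge_{1\leq i<m}\Sep(x_i,x_{i+1})\ \to\ \chi^\#(\bar x).\tag{C2}
\end{align}
We put $\varphi_P:=\varphi_{\mathcal C}$. Let $\kappa=\tau^+$.

\medskip
\emph{From colourings to a model.} Suppose that every ordinal below $\kappa$ has a $P$-colouring. Let $\lambda<\kappa$ be infinite, and let $f$ be a $P$-colouring of $\lambda+1$. For each $s\in[\lambda+1]^m$, choose a valuation $V_s$ on the grid as in Lemma~\ref{lem:normal}(a), for the tuple $(f(s_I))_I$.

Join $\mathcal T_\lambda$ and $\mathcal N$ by identifying their roots. For each state $w$ of level $k$ in $\mathcal N$, each $j\leq m$ and each tuple $(u_1,\dots,u_j)$ of nodes of $\mathcal T_\lambda$, add a $\sT_j$-successor of $w$ whose only $\sA_i$-successor is $u_i$. Suppose that $k$ is the grid point $(l_1,\dots,l_e)$, and that the right endpoints of $u_1,\dots,u_j$ are strictly increasing and form the set $s$. Then we make $p$ true at this entry iff $f(s)(l_1)=1$. If also $j=m$, we make an auxiliary symbol $q$ true there iff it holds at $k$ under $V_s$. The other entries are labelled arbitrarily.

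The root satisfies $\mathcal L$ and $\Pi$ exactly below $\lambda$, with $\rho=\tau$, by Lemmas~\ref{lem:intended} and~\ref{lem:path}(a). It satisfies (C1) because every tuple of nodes has an entry.

Suppose that the premise of (C2) holds. By Lemma~\ref{lem:intended}, each $x_i$ is matched by a unique node, and the right endpoints of these nodes are strictly increasing. Let $s$ be the set of these endpoints. At each state of $\mathcal N$, exactly one $\sT_{|I|}$-successor satisfies $\Ent(\bar x_I)$. The replaced literals therefore have, at level $k$, the values that $V_s$ gives them at $k$. By Lemma~\ref{lem:path}(a), the root satisfies $\chi^\#(\bar x)$. So (C2) holds, and $\varphi_P$ is $\kappa$-satisfiable by Lemma~\ref{lem:scale}(a).

\medskip
\emph{From a model to colourings.} Suppose that $\varphi_P$ is $\kappa$-satisfiable, and take $\rho$ from Lemma~\ref{lem:scale}(b). Colourings can be restricted, so it suffices to colour every infinite $\lambda<\kappa$. Take $\lambda'$ from Lemma~\ref{lem:addr} and a state $t$ that satisfies $\mathcal C$ loosely on a scale of length $\lambda'$. Let $x_\xi$ and $y_\xi$, for $\xi<\lambda$, be the addresses given by that lemma. For $s\in[\lambda]^{\leq m}$, let $\bar x_s$ and $\bar y_s$ list the addresses with indices in $s$ in increasing order.

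The premise of (C1) holds strictly for $\bar y_s$. So every state $w$ that is $\nx$-reachable from $t$ has a $\sT_{|s|}$-successor that satisfies $\Ent(\bar y_s)$ loosely. Fix one and call it $v(w,s)$. Since each $y_\xi$ is inside $x_\xi$, this entry satisfies $\Ent(\bar x_s)$ \emph{strictly}.

For each $s\in[\lambda]^m$, the premise of (C2) holds strictly for $\bar x_s$, so $t$ satisfies $\chi^\#(\bar x_s)$ loosely. This means that $t$ satisfies $\chi^\#$ under the following interpretation. The literal $\pm p_I$ holds at $w$ iff $\pm p$ holds at all $\sT_{|I|}$-successors of $w$ that satisfy $\Ent(\bar x_{s_I})$ strictly. The auxiliary literals are interpreted in the same way, using $\sT_m$ and $\bar x_s$.

There are fewer than $\kappa$ sets $s$, so Lemma~\ref{lem:path}(b) gives one path $t=w_1,w_2,\dots$ for all these interpretations. Define a valuation $V_s$ on the grid: $p_I$ holds at $k$ iff $p$ holds at $v(w_k,s_I)$, and an auxiliary $q$ holds at $k$ iff it holds at $v(w_k,s)$. If $w_k$ belongs to the interpretation of a literal, then that literal holds at $k$ under $V_s$. Since $\chi$ is monotone in its literals, it is true at the origin under $V_s$.

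For $s\in[\lambda]^{\leq m}$ and $l<\omega$, put
\[
f(s)(l)=1\quad\text{iff}\quad p\text{ holds at }v(w_{c_1^l},s).
\]
For each $s\in[\lambda]^m$, the values of $p_I$ along the first axis under $V_s$ form the real $f(s_I)$. By Lemma~\ref{lem:normal}(b), $(f(s_I))_I\in P$. Thus $f$ is a $P$-colouring of $\lambda$.
\end{proof}

\begin{corollary}\label{cor:ch}
There is a sentence that, for every infinite cardinal $\tau$, is $\tau^+$-valid iff $2^{\aleph_0}<\tau$. In particular, it is $\omega_3$-valid iff CH holds.
\end{corollary}

\begin{proof}
Let $P$ be the pattern of arity $2$ defined by $z_{\{1\}}\neq z_{\{2\}}$. An ordinal has a $P$-colouring iff it can be mapped injectively into $2^\omega$. This holds for all ordinals below $\tau^+$ iff $\tau\leq2^{\aleph_0}$. Take $\neg\varphi_P$.
\end{proof}

\begin{corollary}\label{cor:L}
There is a sentence that is $\omega_1$-valid iff there are only countably many constructible reals.
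\end{corollary}

\begin{proof}
The canonical well-order $<_L$ of the constructible reals is a $\Sigma^1_2$ relation, and its order type is $\omega_1^L$ \cite[Chapter~25]{Jech}. Let $P$ be the pattern of arity $2$ defined by $z_{\{1\}}<_Lz_{\{2\}}$. An ordinal $\lambda$ has a $P$-colouring iff $\lambda\leq\omega_1^L$. So $\neg\varphi_P$ is $\omega_1$-valid iff $\omega_1^L<\omega_1$.
\end{proof}

The statement $\omega_1^L<\omega_1$ is false in $L$ and becomes true after collapsing $\omega_1$. Hence, if ZFC is consistent, it decides neither the $\omega_1$-validity of this sentence nor the $\omega_3$-validity of the previous one.

\section{Second-order logic on the ordinals $\omega_n$}

We now compare bounded validity with second-order logic. An \emph{existential} or \emph{universal} second-order sentence consists of relation quantifiers of that kind, followed by a first-order formula. We begin with an upper bound.

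\begin{proposition}\label{prop:upper}
From a sentence $\varphi$ of the $\mu$-calculus one can compute an existential second-order sentence $\Phi$ such that, for every infinite ordinal $\Gamma$, the sentence $\varphi$ is $\Gamma$-satisfiable iff $(\Gamma,<)\vDash\Phi$.
\end{proposition}

\begin{proof}
All plays of the bounded evaluation game are finite. So Eloise wins iff some set of positions contains the initial position, contains no ending position that she loses, and is closed under all moves of Abelard and some move of hers. Such a set is described by finitely many relations between states and ordinals below $\Gamma$, one for each subformula and each choice of the clocks that have the value $\Gamma$. The requirements are first-order in the two-sorted structure formed by the model, $(\Gamma,<)$ and these relations.

Take an elementary substructure of cardinality $|\Gamma|$ that contains all ordinals below $\Gamma$. Its states can be identified with some of these ordinals. The sentence $\Phi$ asserts the existence of such a model and such relations on $\Gamma$.
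\end{proof}

For countably infinite $\Gamma$, satisfiability is thus a $\Sigma^1_1$ property of a real coding $\Gamma$, and forcing cannot change it. In this sense the bound in Corollary~\ref{cor:L} is the least possible. Also, $\Gamma$-satisfiability always persists to forcing extensions. Since CH can be forced while preserving $\omega_1$, ZFC, if consistent, does not prove CH equivalent to the $\omega_1$-validity of any sentence.

For the lower bound, we assemble a structure of cardinality $\aleph_n$ from countable pieces indexed by sets of bounded size. A \emph{well-ordered model} is one whose universe is well-ordered by $<$.

\begin{lemma}\label{lem:pieces}
Given $n<\omega$ and a first-order sentence $\sigma$ in a vocabulary containing $<$, one can compute a $\Pi^1_1$ pattern $P$ with the following property. An ordinal $\lambda$ of cardinality $\aleph_n$ has a $P$-colouring iff $\sigma$ has a well-ordered model of cardinality $\aleph_n$ and order type at least $\lambda$.
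\end{lemma}

\begin{proof}
Let $k=n+2$ and $m=3k$. We read the real $f(s)$ as a code for a structure $N_s$ with universe $\omega$, for an element $\xi^s$ of $N_s$ for each $\xi\in s$, and for a map $N_{s'}\to N_s$ for each $s'\subseteq s$. The code refers to elements and subsets of $s$ by their positions in $s$. Write $s\sqsubseteq s'$ if the image of $N_s$ in $N_{s\cup s'}$ is contained in the image of $N_{s'}$. The pattern $P$ requires the following for all subsets of the given set of size $m$.
\begin{enumerate}
\item[(i)] Each $N_s$ is a well-ordered model of $\sigma$, and $\xi\mapsto\xi^s$ is strictly increasing.
\item[(ii)] The maps are elementary embeddings, they commute, and they send $\xi^{s'}$ to $\xi^s$. The map for $s'=s$ is the identity.
\item[(iii)] If $|s|\leq k$ and $|u|=n$, then $s\sqsubseteq u$, or $\{\xi\}\sqsubseteq s\cup(u\setminus\{\xi\})$ for some $\xi\in u$.
\end{enumerate}
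These requirements are $\Pi^1_1$. By (ii), the relation $s\sqsubseteq s'$ can be tested in any $N_{s''}$ with $s\cup s'\subseteq s''$ and $|s''|\leq m$.

Suppose that $\sigma$ has a model as in the statement. We may take its universe to be an ordinal $A\geq\lambda$. Let $F$ be the map on $[A]^n$ given by Theorem~\ref{thm:kur}. Let $N_s$ be the closure of $s$ under $F$ and a fixed countable set of Skolem functions. It is a countably infinite elementary substructure. With $\xi^s=\xi$ and the inclusion maps, (i) and (ii) hold. For (iii), suppose that $N_s\not\subseteq N_u$. Then some $\eta\in s$ is outside $N_u$, and so outside $u\cup F(u)$. By the choice of $F$, some $\xi\in u$ belongs to $F(\{\eta\}\cup(u\setminus\{\xi\}))$. Hence $N_{\{\xi\}}\subseteq N_{s\cup(u\setminus\{\xi\})}$. Enumerating each $N_s$, we obtain a $P$-colouring of $\lambda$.

Conversely, suppose that $\lambda$ has a $P$-colouring. Whenever $s\sqsubseteq s'$, the maps into $N_{s\cup s'}$ induce an elementary embedding $N_s\to N_{s'}$. Any three sets in $[\lambda]^{\leq k}$ have a union of size at most $m$. Therefore $\sqsubseteq$ is a preorder on $[\lambda]^{\leq k}$, and the induced embeddings commute.

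We claim that any countably many sets $s_i\in[\lambda]^{\leq k}$ have an upper bound in this preorder. If $n=0$, the empty set is one, by (iii). If $n>0$, define for $v\in[\lambda]^{n-1}$
\[
F'(v)=\{\xi<\lambda\mid\{\xi\}\sqsubseteq s_i\cup v\text{ for some }i\}.
\]
For a fixed $i$, each such $\xi$ determines an element of $N_{s_i\cup v}$, namely the image of $\xi^{\{\xi\}}$. Distinct $\xi,\xi'$ determine distinct elements, as we see from (i) in $N_{s_i\cup v\cup\{\xi,\xi'\}}$. So $F'(v)$ is countable. Since $|\lambda|>\aleph_{n-1}$, Theorem~\ref{thm:kur} gives $u\in[\lambda]^n$ such that $\xi\notin F'(u\setminus\{\xi\})$ for all $\xi\in u$. By (iii), $s_i\sqsubseteq u$ for every $i$, which proves the claim.

The structures $N_s$ with $|s|\leq k$ thus form a directed elementary system. Its direct limit satisfies $\sigma$ and has cardinality at most $\aleph_n$. By the claim, each countable subset of the limit lies in the image of a single $N_s$, so the limit is well-ordered. By (i), applied to pairs, the images of the elements $\xi^{\{\xi\}}$ form an increasing sequence of length $\lambda$. Hence the limit has cardinality $\aleph_n$ and order type at least $\lambda$.
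\end{proof}

\begin{theorem}\label{thm:so}
Given $n<\omega$ and a universal second-order sentence $\Psi$, one can compute a sentence of the $\mu$-calculus that is $\omega_{n+1}$-valid iff $(\omega_n,<)\vDash\Psi$. Consequently, the following two sets are many-one equivalent:
\begin{gather*}
\{(n,\varphi)\mid 1\leq n<\omega\text{ and }\varphi\text{ is $\omega_n$-valid}\},\\
\{(n,\Psi)\mid n<\omega,\ \Psi\text{ is universal second-order and }(\omega_n,<)\vDash\Psi\}.
\end{gather*}
\end{theorem}

\begin{proof}
Let $\sigma$ be a first-order sentence, with constants $d_0<\dots<d_n$ and further relation symbols as witnesses, that says the following:
\begin{itemize}
\item $d_0$ is the first nonzero limit point of $<$;
\item for $i<n$ and $a<d_{i+1}$, the predecessors of $a$ can be mapped injectively to the predecessors of $d_i$;
\item the universe can be mapped injectively to the predecessors of $d_n$;
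\item the order on the predecessors of $d_n$ satisfies $\neg\Psi$.
\end{itemize}
Identify a well-ordered model of $\sigma$ with an ordinal. Induction gives $d_i\leq\omega_i$. If the model has cardinality $\aleph_n$, then $d_n=\omega_n$, and so $(\omega_n,<)\vDash\neg\Psi$. Conversely, if $(\omega_n,<)\vDash\neg\Psi$, then every ordinal strictly between $\omega_n$ and $\omega_{n+1}$ expands to a model of $\sigma$, with $d_i=\omega_i$.

Let $P$ be the pattern that Lemma~\ref{lem:pieces} gives for $n$ and $\sigma$. Every ordinal below $\omega_{n+1}$ has a $P$-colouring iff $(\omega_n,<)\vDash\neg\Psi$. By Theorem~\ref{thm:main}, the sentence $\neg\varphi_P$ is as required. This reduces the second set to the first, and Proposition~\ref{prop:upper} gives the opposite reduction.
\end{proof}

\begin{example}
The device used for the constants $d_i$ also identifies $\omega_0,\dots,\omega_{n-1}$ inside $(\omega_n,<)$ by an existential second-order condition. So for $k<n$, the statement $2^{\aleph_k}\geq\aleph_n$ is existential second-order over $(\omega_n,<)$: it asserts a binary relation whose rows are distinct subsets of $\omega_k$. Hence each equation $2^{\aleph_k}=\aleph_{k+1}$, for $k<\omega$, is equivalent to the $\omega_{k+3}$-validity of a sentence. Similarly, the existence of a Kurepa tree, that is, a tree of height $\omega_1$ with countable levels and at least $\aleph_2$ cofinal branches, is equivalent to the $\omega_3$-satisfiability of a sentence.
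\end{example}

\section{Conclusion and open questions}

Uncountable clock bounds restore the standard semantics on countable models, but they do not restore its validities. At the bounds $\omega_n$, with $n\geq1$ varying, validity has exactly the many-one degree of universal second-order logic on these ordinals.

For a single $n$, our lower and upper bounds are one cardinal apart. In particular, we do not know whether CH is equivalent to the $\omega_2$-validity of some sentence. Theorem~\ref{thm:main} covers all uncountable successor cardinals, but the arity in Lemma~\ref{lem:pieces} grows with $n$, so the comparison with second-order logic stops at $\aleph_\omega$. Singular bounds need other methods, since Lemmas~\ref{lem:most} and~\ref{lem:scale} use regularity. Finally, our sentences nest many alternating clocks, and it would be interesting to know how few are enough to make validity depend on set theory.

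\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
By the normal form for $\Sigma^1_2$ sets \cite[Chapter~25]{Jech}, we have $\bar z\in P$ iff there is a real $y$ such that a certain tree $T(\bar z,y)\subseteq\omega^{<\omega}$, uniformly computable from $\bar z$ and $y$, has no infinite branch. Code finite sequences by numbers so that proper extensions have larger codes, and let $F$ be the parent--child relation of the tree. Regard reals as unary relations. The graphs of addition and multiplication are determined on $(\omega,<)$ by their recursion equations. We can therefore compute a relational first-order sentence $\sigma$, which implies $F\subseteq{<}$, with the following property: $\bar z\in P$ iff $(\omega,<,\bar z)$ has an expansion that satisfies $\sigma$ and contains no infinite path $a_0\,F\,a_1\,F\,a_2\cdots$.

We may assume that each $k$-ary relation symbol $R$ other than $<$ occurs only in the atom $R(v_1,\dots,v_k)$. Indeed, rename the original variables away from the first few, and replace $R(u_1,\dots,u_k)$ by
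\[
\exists v_1\cdots\exists v_k\Bigl(\bigwedge_iv_i=u_i\wedge R(v_1,\dots,v_k)\Bigr).
\]
Then express equality by means of $<$, eliminate atoms $v_i<v_i$, and write $\sigma$ using $\neg$, $\wedge$, $\forall$ and the variables $v_1,\dots,v_e$, with $e\geq2$.

A grid point is an assignment to these variables. Introduce a proposition symbol $q_\vartheta$ for each subformula $\vartheta$ of $\sigma$, and for each of the expressions $z_j(v_1)$, $F(v_1,v_2)$, $v_i=0$ and $v_i<v_j$ with $i\neq j$. Let $p_j$ be the symbol for $z_j(v_1)$. At the origin, $[1]^*\cdots[e]^*\psi$ says that $\psi$ holds everywhere. The operators $\dia{i}$ commute with negation on the grid, so the formulae below can be written as grid formulae.

The sentence $\chi$ says that $q_\sigma$ and all $q_{v_i=0}$ hold at the origin, and that the following hold everywhere.
\begin{enumerate}
\item $q_\vartheta\leftrightarrow\dia{i}q_\vartheta$, whenever $v_i$ is not free in $\vartheta$.
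\item $\dia{i}\neg q_{v_i=0}$.
\item For $q=q_{v_i<v_j}$, the formulae $q_{v_j=0}\to\neg q$, $\ q_{v_i=0}\to\dia{j}q$ and $q\leftrightarrow\dia{i}\dia{j}q$.
\item $q_{\neg\vartheta}\leftrightarrow\neg q_\vartheta$ and $q_{\vartheta\wedge\vartheta'}\leftrightarrow(q_\vartheta\wedge q_{\vartheta'})$.
\item For $q=q_{\forall v_i\vartheta}$, the formula
\[
q_{v_i=0}\to\bigl((q\wedge[i]^*q_\vartheta)\vee(\neg q\wedge\mu X(\neg q_\vartheta\vee\dia{i}X))\bigr).
\]
\item With $D:=\neg q_{v_1<v_2}\wedge\neg q_{v_2<v_1}$, the formula
\[
D\to\mu X\,[2]^*\bigl(q_{F(v_1,v_2)}\to[1]^*(D\to X)\bigr).
\]
\end{enumerate}

Suppose that $\chi$ holds at the origin. By (1), the symbols for the atoms $R(v_1,\dots,v_k)$ define relations on $\omega$. By (1) and (2), $q_{v_i=0}$ has its intended meaning. The same holds for $q_{v_i<v_j}$, since (3) fixes its value when one of the two coordinates is zero and makes it constant along diagonals. By induction, using (1), (4) and (5), each $q_\vartheta$ holds exactly at the assignments that satisfy $\vartheta$. So the relations satisfy $\sigma$.

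Since $F\subseteq{<}$, the body of the fixed point in (6) holds at $(a,a,\bar l)$ iff $X$ holds at $(b,b,\bar l)$ for all $b$ with $aFb$. The least fixed point thus contains $(a,a,\bar l)$ iff no infinite $F$-path starts from $a$. This proves (b). For (a), take a suitable expansion and give every $q_\vartheta$ its intended meaning. Then (1)--(6) hold by the same observations.
\end{proof}

\end{document}
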